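# Matching Pennies and pure equilibria in the subgames of two-player games

Claude

*Autonomous unpublished manuscript*

## Abstract

Biggar and Shames showed that the response graphs of Matching Pennies and Coordination are unavoidable in generic two-player games that are not dominance-solvable. We ask how many copies of them a game can hold. We prove that an $m\times n$ game has at most $(m^2n^2-m^2-n^2+\gcd(m,n)^2)/12$ Matching Pennies subgames, and that this bound is always attained. For $m=n\ge2$, the extremal response graphs are exactly those of zero-sum games whose payoff matrix is a Latin square. More generally, we find the least possible number of $k\times l$ subgames with a pure Nash equilibrium, and all generic games attaining it. For $n\times n$ games this number is $n\binom{n}{k+l-1}$. Consequently, a random $k\times l$ game whose payoff pairs are independent and identically distributed has a pure equilibrium with probability at least $k!\,l!/(k+l-1)!$, whatever the dependence between the two players. Finally, although Matching Pennies and Coordination each have maximum limiting density $1/3$, together they can exceed it.

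## 1 Introduction

Whether a game has a pure Nash equilibrium is among the oldest questions in game theory. The answer depends only on the *response graph*, which joins two profiles when they differ in one player's strategy and points toward the profile that player prefers [1,2]. It also depends on which strategies are available. A game with no pure equilibrium may acquire one when some strategies are withdrawn, and we can measure its resistance to pure equilibria by counting the subgames in which this happens.

Consider Rock-Paper-Scissors, with the payoffs of player 1 shown in Table 1. Six of its nine $2\times2$ subgames are copies of Matching Pennies, and so have no pure equilibrium. Could a $3\times3$ game have seven? What plays the part of Rock-Paper-Scissors when there are a hundred strategies, or when the players have different numbers of them?

| | Rock | Paper | Scissors |
|---|---|---|---|
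| **Rock** | 1 | 0 | 2 |
| **Paper** | 2 | 1 | 0 |
| **Scissors** | 0 | 2 | 1 |

*Table 1. Rock-Paper-Scissors as a Latin square. Player 2 receives the negative of each entry.*

Small subgames are known to say a great deal about a game. Shapley [3] proved that a matrix has a saddle point if all its $2\times2$ submatrices do, and Boros et al. [4] studied the consequences of excluding $2\times2$ subgames from bimatrix games. Biggar and Shames [1] showed that a generic game which is not dominance-solvable contains Matching Pennies or Coordination, and that zero-sum games contain no Coordination. These results concern the presence or absence of a subgame, and leave open how often it can occur.

Frequencies have been studied for random payoffs. Goldman [5] showed that a $k\times l$ matrix with independent entries from one continuous distribution has a saddle point with probability $k!\,l!/(k+l-1)!$. Later work treated players with independent payoffs [6] and with dependent payoffs [7,8]. The closest deterministic model for our question is the theorem of Kendall and Babington Smith [9] on the largest number of cyclic triangles in a tournament, an early result on what is now called *inducibility* [10]. In a tournament the scores determine the number of cyclic triangles. In a game, the corresponding identity gives only the difference between the numbers of Matching Pennies and Coordination subgames.

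**Our aim is to determine exactly how few subgames of a two-player game can have a pure equilibrium.** We know of no earlier treatment of this question, even for $2\times2$ subgames.

### 1.1 Contributions

We associate with every generic game a zero-sum game, its *shadow*, in which player 1 has the same preferences. For every size of subgame, the original game has at least as many subgames with a pure equilibrium as its shadow (Theorem 4.2). This yields the exact minimum for all $m,n,k,l$, together with the generic games attaining it (Theorem 4.3).

The case $k=l=2$ gives the maximum number of Matching Pennies subgames (Theorem 5.1). The square extremal games correspond to Latin squares (Corollary 5.2), and generic square games that are nearly extremal are nearly zero-sum (Theorem 5.3).

One might expect the same bound for Matching Pennies and Coordination counted together. This is true when a player has at most three strategies, but false for large square games (Theorem 6.1). Finally, we show that Goldman's formula is a lower bound for a wide class of random games (Corollary 7.1).

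All proofs are given in the Appendix.

## 2 Preliminaries

An $m\times n$ *game* $G=(u_1,u_2)$ consists of two real payoff functions on the *profiles* $(x,y)$. Player 1 chooses the *row* $x\in\{0,\dots,m-1\}$ and player 2 chooses the *column* $y\in\{0,\dots,n-1\}$. A $k\times l$ *subgame* is the restriction to $X\times Y$, where $X$ is a set of $k\ge1$ rows and $Y$ is a set of $l\ge1$ columns. Throughout, an *equilibrium* is a pure Nash equilibrium.

The *response graph* has an arc $p\to q$ between distinct profiles if they share a column and $u_1(q)\ge u_1(p)$, or share a row and $u_2(q)\ge u_2(p)$. A game is *generic* if none of these comparisons is a tie. It is *preference-zero-sum* if it has the response graph of a game with $u_2=-u_1$.

A *tie-breaking* of $G$ is a generic game that keeps all strict comparisons of $G$. An equilibrium of a subgame of a tie-breaking is also an equilibrium of that subgame of $G$.

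Generic $2\times2$ games have four response graphs up to isomorphism [1]:

- *Matching Pennies* (MP) is the directed 4-cycle, and has no equilibrium.
- *Coordination* (CO) has two equilibria.
- *Single-dominance* and *Double-dominance* have one equilibrium each, and are dominance-solvable.

We write $\mathrm{mp}(G)$ and $\mathrm{co}(G)$ for the numbers of MP and CO subgames. The *reflection* $(u_1,-u_2)$ exchanges these two numbers.

Let $P_{k,l}(G)$ be the number of $k\times l$ subgames with at least one equilibrium. Let $E_{k,l}(G)$ be the total number of equilibria, summed over all $k\times l$ subgames. Clearly $P_{k,l}(G)\le E_{k,l}(G)$.

## 3 Ranks and Subgames

We first replace payoffs by numbers that can be read from the response graph.

**Definition 3.1 (Ranks).** In a generic game, let $a(p)$ be the number of profiles in the column of $p$ that are worse than $p$ for player 1. Let $b(p)$ be the number in the row of $p$ that are worse for player 2. A profile $p$ *outranks* a profile $q$ if $a(p)>a(q)$ and $b(p)>b(q)$. The two profiles need not share a row or column.

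Up to the direction of the arcs, the pair $(a,b)$ is the *refined index* used for orientations of grids [11]. Put
$$T_n=\frac{n^2(n^2-1)}{12}.$$

**Lemma 3.2.** *In a generic game,*
$$E_{k,l}(G)=\sum_p\binom{a(p)}{k-1}\binom{b(p)}{l-1}.\tag{1}$$
*In a generic $n\times n$ game,*
$$\mathrm{co}(G)-\mathrm{mp}(G)=T_n-\frac12\sum_p\big(a(p)-b(p)\big)^2=\frac12\sum_p\big(a(p)+b(p)-n+1\big)^2-T_n.\tag{2}$$

The sum (1) is smallest when high ranks for one player meet low ranks for the other. This does not answer our question, because $E_{k,l}$ bounds $P_{k,l}$ from above and we need a bound from below.

**Example 3.3.** The $2\times3$ MP–CO graph of [1] has three $2\times2$ subgames: one MP, one CO and one Single-dominance. Thus $E_{2,2}=3$, but $P_{2,2}=2$.

A game might therefore have many equilibria crowded into few subgames. We show next that such crowding never lowers the minimum.

## 4 The Zero-Sum Shadow

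**Definition 4.1 (Shadow).** The *shadow* $G^*$ of a generic $m\times n$ game $G$ is the zero-sum game with
$$u_1^*(x,y)=a(x,y)+y/n.$$

In the shadow, player 1 keeps the same preferences, while player 2 tries to minimise player 1's rank. The term $y/n$ breaks ties, so $G^*$ is generic.

**Theorem 4.2 (Shadow Theorem).** *For every generic $m\times n$ game $G$, and all $1\le k\le m$ and $1\le l\le n$,*
$$P_{k,l}(G)\ \ge\ P_{k,l}(G^*)=E_{k,l}(G^*).$$
*Equality holds if and only if $E_{k,l}(G)=E_{k,l}(G^*)$.*

The idea is to count only some of the equilibria. Fix the available columns, and give each row its lowest rank among them. We count an equilibrium only when every other available row has, in the equilibrium column, a rank below this value. No subgame has two such equilibria, and their total number does not depend on player 2's preferences. For $k=l=2$, this is a two-coloured relative of the Diaconis–Graham bound on the inversions of a permutation by its total displacement [12].

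Now define
$$\mu_{k,l}(m,n)=\sum_{j=0}^{mn-1}\binom{\lfloor j/n\rfloor}{k-1}\binom{n-1-\lfloor j/m\rfloor}{l-1}.$$

**Theorem 4.3 (Fewest subgames with an equilibrium).** *Let $1\le k\le m$ and $1\le l\le n$.*

1. *Every $m\times n$ game satisfies $P_{k,l}(G)\ge\mu_{k,l}(m,n)$. For square games, $\mu_{k,l}(n,n)=n\binom{n}{k+l-1}$.*
2. *There is a generic zero-sum $m\times n$ game attaining the bound for all $k$ and $l$ simultaneously.*
3. *For $k,l\ge2$, a generic game attains the bound if and only if no profile with $a\ge k-1$ and $b\ge l-1$ outranks another profile.*

When $k=1$ or $l=1$ every subgame has an equilibrium, so every game attains the bound.

## 5 Matching Pennies and Latin Squares

A generic $2\times2$ game lacks an equilibrium exactly when it is MP. The smallest nontrivial case of Theorem 4.3 therefore answers our opening question.

**Theorem 5.1.** *For $m,n\ge2$, the maximum number of MP subgames of an $m\times n$ game is*
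$$M(m,n)=\frac{m^2n^2-m^2-n^2+\gcd(m,n)^2}{12}.$$
*The maximum number of CO subgames is the same. A generic game has $M(m,n)$ MP subgames if and only if no profile outranks another, and every such game is preference-zero-sum.*

Since $M(n,n)=T_n$, the largest possible proportion of MP among the $2\times2$ subgames of an $n\times n$ game is $(n+1)/(3(n-1))$, which tends to $1/3$.

The square extremal games have a familiar form. A *Latin square* is an $n\times n$ matrix in which every row and column is a permutation of $0,\dots,n-1$.

**Corollary 5.2.** *Let $n\ge2$. Every $n\times n$ game $G$ has at least $n^22^{n-1}$ subgames with an equilibrium. The following are equivalent:*

1. *$G$ has exactly $n^22^{n-1}$ such subgames.*
2. *$\mathrm{mp}(G)=T_n$.*
3. *$G$ has the response graph of $(L,-L)$ for a Latin square $L$.*

Thus Matching Pennies and Rock-Paper-Scissors are the first two cases of one extremal family. The characterisation also has an approximate form.

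**Theorem 5.3 (Stability).** *Let $n\ge2$ and $0\le\varepsilon\le1$, and let $G$ be a generic $n\times n$ game with $\mathrm{mp}(G)\ge T_n-\varepsilon n^4$. Then*
$$\sum_p\big(a(p)+b(p)-n+1\big)^2\le8\sqrt\varepsilon\,n^4.$$
*Moreover, the response graphs of $G$ and $G^*$ differ in at most $6\varepsilon^{1/4}n^3$ of their $n^2(n-1)$ arcs.*

## 6 Mixing Matching Pennies and Coordination

MP and CO are the two obstructions to dominance-solvability in generic games [1, Theorem 5.1], so it is natural to count them together. The games with the most MP subgames have no CO, and their reflections have no MP. This suggests that the two graphs compete for a single allowance of $M(m,n)$ subgames. Small games support the suggestion, but it is wrong.

**Theorem 6.1.**

1. *If $m,n\ge2$ and $\min(m,n)\le3$, every generic $m\times n$ game satisfies $\mathrm{mp}(G)+\mathrm{co}(G)\le M(m,n)$.*
2. *Let $\gamma_n$ be the maximum of $(\mathrm{mp}(G)+\mathrm{co}(G))/\binom n2^2$ over generic $n\times n$ games. Then $\gamma_n$ converges to a limit $\gamma$ with $1/3<\gamma\le4/9$.*

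So in large generic square games, at least $2/3-o(1)$ of the $2\times2$ subgames have an equilibrium, but this fails if we ask for a unique equilibrium.

The construction rests on the following form of (2):
$$\mathrm{mp}(G)+\mathrm{co}(G)=T_n+2\,\mathrm{mp}(G)-\frac12\sum_p\big(a(p)-b(p)\big)^2.\tag{3}$$
We build a chain of overlapping MP subgames that needs little disagreement between the ranks, and give the players identical payoffs everywhere else. The second step is a fractional analogue of Evans's embedding of partial Latin squares [13].

## 7 Applications

Theorem 4.3 holds for each game individually, so it can be averaged over random games. Call a random array of payoff pairs indexed by $\mathbb N\times\mathbb N$ *exchangeable* if its law is unchanged by permuting finitely many rows and, separately, finitely many columns.

**Corollary 7.1.** *In an exchangeable array, the game on the first $k$ rows and $l$ columns has an equilibrium with probability at least*
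$$\frac{k!\,l!}{(k+l-1)!}.$$

By Goldman's theorem [5], the bound is attained by zero-sum games with independent entries from one continuous distribution. These games therefore minimise the probability of an equilibrium among all models with independent, identically distributed payoff pairs.

The corollary also applies to sampling. Fix any finite game and a mixed strategy for each player, and let the players independently draw $k$ and $l$ strategies with replacement. The sampled subgame has an equilibrium with at least Goldman's probability. For two draws each this is $2/3$, and for three draws each it is $3/10$.

For small games, Theorem 5.1 gives $M(2,3)=2$, $M(2,4)=4$ and $M(3,3)=6$. All Latin squares of order three agree up to permutations of rows and columns. Hence Rock-Paper-Scissors is the only $3\times3$ response graph with six MP subgames, and none has seven. The next value is $M(3,4)=10$, attained by the zero-sum game with matrix
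$$\begin{pmatrix}0&9&6&3\\4&1&10&7\\8&5&2&11\end{pmatrix}.$$

## 8 Conclusions

We have determined how few subgames of each size can have a pure equilibrium, and in particular how many copies of Matching Pennies a game can contain. Biggar and Shames characterised generic zero-sum response graphs by an acyclicity property. Our results give these graphs an extremal property as well. Whatever the strict preferences of one player, a zero-sum opponent can minimise the number of subgames with an equilibrium, for all sizes at once.

Two neighbouring problems are not settled here. We have not found the value of $\gamma$, and our construction exceeds $1/3$ by only a small margin. Nor have we determined the maximum number of Single-dominance subgames. It is the last of the four $2\times2$ graphs to consider, since all $2\times2$ subgames of a game can be Double-dominance.

## A Proofs

### Lemma 3.2 (rank identities)

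*Proof.* A profile $p$ is an equilibrium of a subgame containing it exactly when the other rows are among the $a(p)$ worse ones and the other columns are among the $b(p)$ worse ones. This gives (1).

For a generic $n\times n$ game, the classification of $2\times2$ games gives
$$\sum_pa(p)b(p)=E_{2,2}(G)=\binom n2^2+\mathrm{co}(G)-\mathrm{mp}(G).$$
Put $\tilde a=a-\frac{n-1}2$ and $\tilde b=b-\frac{n-1}2$. Each of $a$ and $b$ takes each value $0,\dots,n-1$ exactly $n$ times. Hence
$$\sum\tilde a^2=\sum\tilde b^2=T_n,\qquad\sum\tilde a\tilde b=\mathrm{co}(G)-\mathrm{mp}(G).$$
Expanding $\sum(\tilde a-\tilde b)^2$ and $\sum(\tilde a+\tilde b)^2$ gives (2). ∎

### Theorem 4.2 (Shadow Theorem)

*Proof.* Fix a set $Y$ of $l$ columns. For each row $x$, let $\beta(x)$ be player 2's best response to $x$ within $Y$, and put
$$\rho(x)=\min_{y\in Y}a(x,y),\qquad D(x)=\{x':a(x',\beta(x))<\rho(x)\}.$$
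The ranks in a column are $0,\dots,m-1$, so $|D(x)|=\rho(x)$. Also $x\notin D(x)$. Say that $x$ *certifies* a set $X$ of rows if
$$x\in X\subseteq D(x)\cup\{x\}.$$

If $x$ certifies $X$, then $(x,\beta(x))$ is an equilibrium of $X\times Y$. Indeed, $\beta(x)$ is a best response to $x$, and every other row of $X$ has rank less than $\rho(x)\le a(x,\beta(x))$ in that column.

If $x'\in D(x)$, then
$$\rho(x')\le a(x',\beta(x))<\rho(x).$$
So a certifier of $X$ is the unique maximiser of $\rho$ on $X$, and no set has two certifiers. The number of certified $k$-sets is therefore $\sum_x\binom{\rho(x)}{k-1}$. Summing over $Y$, and showing the dependence on $Y$ by a subscript, we obtain
$$P_{k,l}(G)\ge\sum_Y\sum_x\binom{\rho_Y(x)}{k-1}.\tag{4}$$

The shadow has the same ranks $a$, and hence the same functions $\rho_Y$. Its best responses satisfy $a(x,\beta(x))=\rho(x)$. So in the shadow, the equilibria of $X\times Y$ correspond exactly to the certifiers of $X$. Both $P_{k,l}(G^*)$ and $E_{k,l}(G^*)$ thus equal the right side of (4), which proves the inequality.

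If $E_{k,l}(G)=E_{k,l}(G^*)$, equality follows from $P_{k,l}(G)\le E_{k,l}(G)$. Suppose instead that $E_{k,l}(G)>E_{k,l}(G^*)$. Counting equilibria by their row gives
$$E_{k,l}(G)=\sum_Y\sum_x\binom{a(x,\beta_Y(x))}{k-1}.\tag{5}$$
Some term of (5) exceeds the corresponding term of (4). For that $Y$ and $x$ we have $k\ge2$ and
$$a(x,\beta(x))>z:=\max\{\rho(x),k-2\}.$$
Let $X$ consist of $x$, the row of rank $z$ in column $\beta(x)$, and the $k-2$ lowest rows in that column. Then $|X|=k$, and $(x,\beta(x))$ is an equilibrium of $X\times Y$.

The row $x$ does not certify $X$, since $z\ge\rho(x)$. Any other certifier $x'$ would satisfy $\rho(x')>\rho(x)$ and $\rho(x')\ge k-1$, and hence $\rho(x')>z$. This contradicts $\rho(x')\le a(x',\beta(x))\le z$. So $X$ is not certified, and (4) is strict. ∎

### Theorem 4.3 (the minimum and its equality cases)

*Proof.* Write $\mu=\mu_{k,l}(m,n)$. In any generic $m\times n$ game $H$, the values of $a$, with multiplicity, are $\lfloor j/n\rfloor$ for $0\le j<mn$. The values of $b$ are $n-1-\lfloor j/m\rfloor$.

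The rearrangement inequality [14] says that a sum of products of two lists is smallest when the lists are oppositely ordered. By (1),
$$E_{k,l}(H)\ge\mu.\tag{6}$$
Equality holds exactly when there are no profiles $p,q$ with
$$\binom{a(p)}{k-1}>\binom{a(q)}{k-1}\quad\text{and}\quad\binom{b(p)}{l-1}>\binom{b(q)}{l-1}.\tag{7}$$
Indeed, given such a pair, exchanging the second factors lowers the sum. If there is no such pair, sort the profiles by increasing first factor, breaking ties by decreasing second factor. The two lists are then oppositely ordered.

*Part 1.* For generic $G$, Theorem 4.2 and (6) give $P_{k,l}(G)\ge E_{k,l}(G^*)\ge\mu$. For other games, apply this to a tie-breaking. When $m=n$,
$$\mu=n\sum_{t=0}^{n-1}\binom t{k-1}\binom{n-1-t}{l-1}=n\binom n{k+l-1},$$
as we see by classifying the $(k+l-1)$-subsets of $\{0,\dots,n-1\}$ by their $k$th smallest element.

*Part 2.* Put $g=\gcd(m,n)$ and $\lambda=mn/g$. For $0\le j<mn$, define
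$$p_j=\big(j\bmod m,\ (j+\lfloor j/\lambda\rfloor)\bmod n\big).$$
The difference of the coordinates modulo $g$ determines $\lfloor j/\lambda\rfloor\in\{0,\dots,g-1\}$. The coordinates then determine $j$ modulo $m$ and modulo $n$, and hence modulo $\lambda$. So the $p_j$ list every profile once.

Set $u_1(p_j)=j=-u_2(p_j)$. The indices with a given value of $\lfloor j/n\rfloor$ meet each column once, because $n$ divides $\lambda$. The indices with a given value of $\lfloor j/m\rfloor$ meet each row once. Therefore
$$a(p_j)=\lfloor j/n\rfloor,\qquad b(p_j)=n-1-\lfloor j/m\rfloor.$$
By (1), this game has $P_{k,l}\le E_{k,l}=\mu$ for all $k,l$.

*Part 3.* If $E_{k,l}(G)=\mu$, then $P_{k,l}(G)=\mu$ by Part 1. Conversely, if $P_{k,l}(G)=\mu$, then equality holds in Theorem 4.2, so $E_{k,l}(G)=E_{k,l}(G^*)=\mu$. Thus $G$ attains the bound exactly when it has no pair satisfying (7). For $k,l\ge2$, condition (7) says that $p$ outranks $q$, with $a(p)\ge k-1$ and $b(p)\ge l-1$. ∎

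### Theorem 5.1 (the maximum number of MP subgames)

*Proof.* We have $\mathrm{mp}(G)\le\binom m2\binom n2-P_{2,2}(G)$, with equality for generic games. By Theorem 4.3, the maximum is
$$\binom m2\binom n2-\mu_{2,2}(m,n)=\sum_{j=0}^{mn-1}\lfloor j/n\rfloor\lfloor j/m\rfloor-\binom m2\binom n2.$$
Let $J$ be uniform on $\{0,\dots,mn-1\}$, and write $R_t=J\bmod t$. The last expression equals
$$mn\operatorname{Cov}\big(\lfloor J/n\rfloor,\lfloor J/m\rfloor\big)=\operatorname{Cov}(J-R_n,\,J-R_m).$$

For $t$ dividing $mn$, the variables $R_t$ and $\lfloor J/t\rfloor$ are independent. Hence $\operatorname{Cov}(J,R_t)=\operatorname{Var}R_t=(t^2-1)/12$. With $g=\gcd(m,n)$, write $R_m=R_g+gA$ and $R_n=R_g+gB$. The Chinese remainder theorem shows that $R_g,A,B$ are independent, so $\operatorname{Cov}(R_m,R_n)=(g^2-1)/12$. The maximum is therefore
$$\frac{(m^2n^2-1)-(m^2-1)-(n^2-1)+(g^2-1)}{12}=M(m,n).$$
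Reflection gives the same maximum for CO.

A profile that outranks another has $a,b\ge1$, so the equality condition is Part 3 of Theorem 4.3. Under this condition, $a(p)>a(q)$ implies $b(p)\le b(q)$, and likewise with $a$ and $b$ exchanged. So $a-b$ orders each column as $a$ does, and $b-a$ orders each row as $b$ does. The zero-sum game $(a-b,b-a)$ has the response graph of $G$. ∎

### Corollary 5.2 (Latin squares)

*Proof.* Summing the bounds of Theorem 4.3 gives
$$\sum_{k,l}\mu_{k,l}(n,n)=n\sum_{t=0}^{n-1}2^t\,2^{n-1-t}=n^22^{n-1}.$$

Suppose that condition 1 or 2 holds. Condition 1 forces $P_{2,2}(G)=\mu_{2,2}(n,n)$, so in either case every tie-breaking of $G$ has $T_n$ MP subgames. In such a tie-breaking no profile outranks another. Sort its profiles by increasing $a$, breaking ties by decreasing $b$. Then $b$ is non-increasing along the list. Each value of each rank occurs $n$ times, so $a+b=n-1$ everywhere.

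If $G$ had a tie, two of its tie-breakings would differ in the ranks of just one player, and they could not both satisfy this identity. So $G$ is generic. The matrix $L=a=n-1-b$ is then a Latin square, and condition 3 holds.

Conversely, condition 3 gives $a=L$ and $b=n-1-L$. By (1), $E_{k,l}(G)=\mu_{k,l}(n,n)$ for all $k,l$. Hence $P_{k,l}(G)=\mu_{k,l}(n,n)$, and conditions 1 and 2 follow. ∎

### Theorem 5.3 (stability)

*Proof.* Use the notation from the proof of Theorem 4.2, with $k=l=2$. For a pair $Y$ of columns, put
$$e_Y=\sum_x\big(a(x,\beta(x))-\rho(x)\big).$$
Let $w_Y$ count the uncertified pairs $X$ for which $X\times Y$ has an equilibrium. By (4), (5) and Theorem 5.1,
$$\sum_Yw_Y=\mathrm{mp}(G^*)-\mathrm{mp}(G)\le\varepsilon n^4,\qquad\mathrm{co}(G)=E_{2,2}(G)-P_{2,2}(G)\le\sum_Ye_Y.$$

Suppose that $e_Y>0$. This number counts the pairs $(x,z)$ with $z$ an integer and $\rho(x)\le z<a(x,\beta(x))$. There are at most $2n$ possibilities for $(\beta(x),z)$, so one of them is shared by $h\ge e_Y/(2n)$ rows.

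Any two of these rows have the same best response, so their subgame has an equilibrium. Neither lies in the other's set $D$, since both have rank above $z$ in that column. Hence $w_Y\ge\binom h2$. The equality argument in Theorem 4.2 also gives $w_Y\ge1$. Together these imply $w_Y\ge h^2/4$, and so $e_Y\le4n\sqrt{w_Y}$.

By Cauchy–Schwarz,
$$\mathrm{co}(G)\le4n\sqrt{\tbinom n2\,\varepsilon n^4}\le\sqrt{8\varepsilon}\,n^4.$$
Put $d=a+b-n+1$. Identity (2) now gives
$$\sum_pd(p)^2=2\big(T_n-\mathrm{mp}(G)+\mathrm{co}(G)\big)\le8\sqrt\varepsilon\,n^4.$$

The graphs of $G$ and $G^*$ agree within columns. Suppose a row arc $p\to q$ of $G$ is reversed in $G^*$, and put $t=b(q)-b(p)\ge1$. Then $a(q)\ge a(p)$, so $d(q)-d(p)\ge t$. Charge the arc to $q$ if $2d(q)\ge t$. Otherwise $-2d(p)\ge t$, and we charge it to $p$.

A profile is charged only as a head or only as a tail, according to the sign of $d$, and at most once for each $t$. So the number of reversed arcs is at most
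$$2\sum_p|d(p)|\le2n\Big(\sum_pd(p)^2\Big)^{1/2}\le6\varepsilon^{1/4}n^3.$$
∎

### Theorem 6.1 (MP and CO together)

*Proof of Part 1.* By exchanging the players, assume $m\le3$. Fix $Y=\{y,y'\}$, and let $i$ be the number of pairs of rows that player 1 orders differently in these two columns. A pair gives MP or CO exactly when it is one of these $i$ pairs and its rows have different best responses in $Y$. At most two pairs have different best responses, so there are at most $\min(i,2)$ such subgames.

By the proof of Theorem 4.2, the number of MP subgames of $G^*$ on $Y$ is
$$\binom m2-\sum_x\rho(x)=\frac12\sum_x|a(x,y)-a(x,y')|.$$
For permutations of at most three elements with $i=0,1,2,3$ inversions, this equals $0,1,2,2$ respectively. Summing over $Y$ gives $\mathrm{mp}(G)+\mathrm{co}(G)\le\mathrm{mp}(G^*)\le M(m,n)$. ∎

*Proof of Part 2.* Averaging over $(n-1)\times(n-1)$ subgames shows that $\gamma_n$ is non-increasing, so it converges. Averaging Part 1 over triples of rows gives $\gamma_n\le M(3,n)/\big(3\binom n2\big)$, which tends to $4/9$. For the lower bound we construct a random game.

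*Construction.* Let $n=40q$, and divide each player's strategies into classes $1,\dots,40$ of size $q$. Classes $1,\dots,20$ are the *core* classes. Block $(i,j)$ consists of the profiles with row class $i$ and column class $j$. Payoff pairs at different profiles will be independent.

Call a block *special* if $i,j$ are core and $|i-j|\in\{1,3\}$. For such a block, put $s(i,j)=\frac45j+\sigma(i-j)$, where
$$\sigma(-3)=0,\qquad\sigma(1)=1,\qquad\sigma(-1)=2,\qquad\sigma(3)=3.$$
At each of its profiles, draw $\zeta$ uniformly from $(0,1)$ and set
$$u_1=s(i,j)+\zeta,\qquad u_2=s(j,i)+\zeta.$$
In every other block with two core indices, let $u_1=u_2$ be uniform on $(20,40)$.

For core $j$, let $\phi_j$ be the sum, over core $i$, of the density of $u_1$ in block $(i,j)$. By symmetry, it is also the sum of the densities of $u_2$ in the blocks $(j,i)$. The special blocks contribute the indicator functions of disjoint unit intervals in $(0,20)$. The others contribute at most $1$ in total on $(20,40)$. So $0\le\phi_j\le1$ and $\int_0^{40}\phi_j=20$.

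In all remaining blocks let $u_1=u_2$, with the following probability density on $(0,40)$:

- $(1-\phi_j)/20$, if exactly one index, $j$, is core;
- $\frac1{400}\sum_{j=1}^{20}\phi_j$, if neither index is core.

The game is almost surely generic.

*The ranks.* The densities of $u_1$ down any column sum to the constant $q$ on $(0,40)$. So do the densities of $u_2$ along any row. Conditional on the payoffs at $p$, the rank $a(p)$ is therefore a sum of $n-1$ independent indicators, and its mean is within $1$ of $qu_1(p)$. Thus $\mathbb E(a(p)-qu_1(p))^2=O(q)$, and the same holds for $b$ and $u_2$.

The difference $|u_1-u_2|$ equals $9/5$ on the 38 special blocks with $|i-j|=1$. It equals $3/5$ on the 34 special blocks with $|i-j|=3$, and is zero elsewhere. Hence
$$\sum_p\big(u_1(p)-u_2(p)\big)^2=\Big(38\cdot\frac{81}{25}+34\cdot\frac9{25}\Big)q^2=135.36\,q^2.$$
The triangle inequality in $L^2$ gives
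$$\Big(\mathbb E\sum_p(a(p)-b(p))^2\Big)^{1/2}\le\sqrt{135.36}\;q^2+O(q^{3/2}).$$
Fix a generic outcome $G$ with $\sum_p(a(p)-b(p))^2\le(135.36+o(1))q^4$.

*The cycles.* For $1\le j\le17$, choose one row from each of the classes $j,j+2$ and one column from each of the classes $j+1,j+3$. Naming profiles by their classes, the values of $\sigma$ give the cycle
$$(j,j+1)\to(j,j+3)\to(j+2,j+3)\to(j+2,j+1)\to(j,j+1).$$
Exchanging the players gives 17 further choices of classes, in which the smallest index is a column class. Thus $\mathrm{mp}(G)\ge34q^4$.

By (3),
$$\mathrm{mp}(G)+\mathrm{co}(G)\ge T_n+\big(68-67.68-o(1)\big)q^4.$$
Dividing by $\binom n2^2$ and letting $q\to\infty$, we obtain
$$\gamma\ge\frac13+\frac{4\cdot0.32}{40^4}=\frac13+5\cdot10^{-7}.$$
∎

### Corollary 7.1 (random games)

*Proof.* Let $\pi$ be the probability in question. For $n\ge\max(k,l)$, let $G_n$ be the game on the first $n$ rows and columns. By exchangeability and Theorem 4.3,
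$$\pi\binom nk\binom nl=\mathbb E\,P_{k,l}(G_n)\ge n\binom n{k+l-1}.$$
Dividing by $\binom nk\binom nl$ and letting $n\to\infty$ gives $\pi\ge k!\,l!/(k+l-1)!$. ∎
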